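# A Critical Feedback Recovery Rate for Safety With Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety guarantees for uncertain systems that lose state feedback usually require every outage to end within a maximum dwell time. Random outages of unbounded length violate every such requirement. In this paper, online learning is shown to remove the requirement above a critical recovery rate. The systems are control affine, admit a robustly feasible control barrier function (CBF) constraint, and provide exact state measurements between outages. Trajectories separate at a rate of at most $\lambda$, outages end at exponential rate $\mu$, and the unknown drift belongs to a class with complexity exponent $d$. If $\mu>\lambda d$ and there is no disturbance, a learning controller is safe for all time with positive probability, without excitation or pre-training. The threshold is sharp for unstable linear plants forced by an unknown function of a known signal: for a convex class and $\mu<\lambda d$, no controller can guarantee a positive probability. For these plants with Hölder classes and small disturbances, the safe lifetime has the order achieved with a perfect model above the threshold, and the order achieved without learning below it. Deep neural networks (DNNs) of fixed size and bounded weights have $d=0$. If such a network depends only on a known signal, sufficiently rare outages can have any length distribution with a finite second moment, and no lower moment suffices in general.

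## I. Introduction

Control barrier functions (CBFs) convert a state constraint into a constraint on the input [1]. Evaluating that constraint requires both a model and the state. Adaptive CBFs relax the first requirement [2], [3], but they still rely on measurements. When measurements stop, the state must be predicted, and unstable dynamics amplify any remaining model error exponentially.

Switched systems analyses handle this growth with a maximum dwell-time condition [4], [5]. In [5], Sweatland, Patil, and Dixon adapt a deep neural network (DNN) online and use it for prediction inside a CBF constraint. They argue that a learned model protects the system during outages in a way that a disturbance observer cannot. However, their guarantee applies only if every outage is shorter than a finite bound. For independent outage lengths of unbounded support, this hypothesis fails with probability one. Learning then competes with the channel: the model improves over time, but the longest outage encountered also grows.

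Critical loss rates are known for the estimation and moment stabilization of known linear systems [6], [7], and barrier certificates have been developed for stochastic systems with packet loss [8]. The limits of feedback under nonparametric uncertainty have been studied with uninterrupted measurements [9]. These results do not relate a lossy channel to the complexity of a function that must be learned. Separately, online learning theory provides horizon-free bounds on cumulative prediction error [10]–[15], including a sharp transition in the loss exponent for Lipschitz functions [15]. There, a label arrives after every prediction. In the present problem, labels are missing exactly when predictions are needed, the inputs to the learner depend on past outages, and a single amplified error ends the task.

In this paper, these two lines of work are connected through the condition

$$\text{recovery rate }\mu\;>\;\text{instability rate }\lambda\;\times\;\text{complexity exponent }d .$$

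For nonlinear systems with a robustly feasible CBF and exact measurements between outages, Theorem 1 bounds the probability of safety. Above the threshold, the cost of not knowing the drift is independent of the horizon. Theorem 2 proves the converse, against all controllers and for every convex class, for unstable linear plants forced by an unknown function of a known signal. For the same plants and Hölder classes, Theorem 3 shows that the threshold persists under small disturbances, where it separates a full benefit of learning from no benefit in order of magnitude. Theorem 4 treats heavy-tailed outages for fixed-size DNNs of a known signal and identifies the second moment as critical. When the unknown function depends on states that the controller can steer, only sufficiency is proved.

## II. Notation and Preliminaries

The Euclidean norm is $\|\cdot\|$, and $(a)_+\triangleq\max\{a,0\}$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants. A vector-valued function is treated as a scalar function of its argument and of the component index.

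### A. Complexity of a Model Class

**Definition 1** ([10], [12]). Let $V$ be a nonempty set of real functions. An *$\varepsilon$-tree* for $V$ is a complete binary tree whose internal nodes carry pairs $(\xi,y)$, with the following property. For each leaf, some $h\in V$ satisfies $h(\xi)\ge y+\varepsilon$ wherever the path to that leaf turns right, and $h(\xi)\le y$ wherever it turns left. The largest depth of such a tree is the sequential fat-shattering dimension $D(V,\varepsilon)$. The *complexity exponent* of $V$ is

$$d\triangleq\inf\{q>0:\ D(V,\varepsilon)=O(\varepsilon^{-q})\text{ as }\varepsilon\to0\}.$$

Let $\mathcal N(V,\varepsilon)$ be the covering number of $V$ in the uniform norm, with centers in $V$. Functions at distinct leaves are $\varepsilon$-separated, so

$$D(V,\varepsilon)\le\log_2\mathcal N(V,\varepsilon/3).\tag{1}$$

### B. Deep Neural Network Model

Let $\Phi(\cdot,\theta)$ be a DNN with Lipschitz activations and $W$ weights satisfying $\|\theta\|\le\bar\theta$. On a compact input set, $\Phi$ is $\Lambda$-Lipschitz in $\theta$ for some $\Lambda$. By the volume bound for separated points in a ball, every family $V$ of such networks satisfies

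$$\log_2\mathcal N(V,\varepsilon)\le W\log_2(1+2\Lambda\bar\theta/\varepsilon).\tag{2}$$

## III. Problem Formulation

### A. Dynamic Model

Consider the system

$$\dot x=f_0(x,z)+g(x,z)u+E\big(h(x,z)+w\big),\tag{3}$$

where $x\in\mathbb R^n$ and $u$ belongs to a compact set $\Psi\subset\mathbb R^m$. The signal $z$ is right-continuous, takes values in a compact metric space $\mathcal Z$, and is always available. It can represent a command, an operating condition, or the state of a known subsystem.

The functions $f_0$ and $g$ are known, continuous, and Lipschitz in $x$ uniformly in $z$. The known matrix $E\in\mathbb R^{n\times l}$ has full column rank and is scaled so that $\|Ea\|\le\|a\|_\infty$. The function $h$ is unknown. The term $w=w(t,x)$ collects disturbances and reconstruction error. It is measurable in $t$, locally Lipschitz in $x$ uniformly in $t$, and satisfies $\|w\|_\infty\le\delta$ for a known $\delta\ge0$.

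**Assumption 1.** The function $h$ belongs to a known class $\mathcal H$ whose members satisfy

$$\|h(x,z)\|_\infty\le\bar h,\qquad \|h(x,z)-h(x',z')\|_\infty\le L\|x-x'\|+\varpi(\operatorname{dist}(z,z')),\tag{4}$$

where $\bar h>0$ and $\varpi$ is a modulus of continuity. There is a known $\lambda>0$ such that, for all $x,x',z$ and $u\in\Psi$,

$$(x-x')^\top\big(f_0(x,z)-f_0(x',z)+(g(x,z)-g(x',z))u\big)\le(\lambda-L)\|x-x'\|^2 .$$

Feedback is available at $t=0$, and $x$ is measured exactly whenever it is available. Except in Section V-D, availability is a right-continuous two-state Markov process. Feedback is lost at rate $\nu>0$ and recovered at rate $\mu>0$. Throughout,

$$p\triangleq\mu/\lambda .$$

### B. Control Barrier Functions

Let $B$ be a continuously differentiable vector-valued function such that $\mathcal S\triangleq\{x:B(x)\le0\}$ is nonempty and compact. Fix $H\ge\bar h+\delta$ and define

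$$F_i(x,z,u)\triangleq\nabla B_i^\top(x)\big(f_0(x,z)+g(x,z)u\big)+H\|E^\top\nabla B_i(x)\|_1 .$$

**Assumption 2.** There are continuous functions $\gamma_i$, positive on $\mathcal M_i\triangleq\{x\in\mathcal S:B_i(x)=0\}$, and a Borel law $\kappa(t,X,z)\in\Psi$, locally Lipschitz in $X$ uniformly in $(t,z)$, such that

$$F_i\big(X,z,\kappa(t,X,z)\big)\le-\gamma_i(X)$$

for all $i,t,z$ and all $X$ in a neighborhood of $\mathcal S$.

For example, $\kappa$ can be a Lipschitz optimization-based filter of a nominal controller. The next lemma is the usual robustness of a strict CBF constraint to state error (cf. [16]).

**Lemma 1.** *There is $r>0$ such that, if $x(0)\in\mathcal S$, $u=\kappa(t,X(t),z)$, and $\|x-X\|\le r$ on $[0,T]$, then $x\in\mathcal S$ on $[0,T]$.*

*Proof.* By compactness and uniform continuity, $r$ can be selected so that $F_i(x,z,\kappa(t,X,z))\le0$ whenever $x$ is within $r$ of $\mathcal M_i$ and $\|x-X\|\le r$. Moreover, $\dot B_i\le F_i$ almost everywhere. For a short time after a supposed first exit, the components of $B$ that vanish are therefore nonincreasing, and the others remain negative. This is a contradiction. ∎

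A *scenario* is a choice of $h$, $z$, $w$, and $x(0)\in\mathcal S$, fixed independently of the outages. A *controller* is any causal, possibly randomized rule with a well-posed closed loop that uses $z$, the availability process, and the available measurements. The objective is to characterize

$$P^*(T)\triangleq\sup_{\text{controllers}}\ \inf_{\text{scenarios}}\mathbb P\big(x(t)\in\mathcal S\ \text{for all }t\le T\big),\qquad T\in[0,\infty],$$

and the *safe lifetime* $T^*\triangleq\sup\{T:P^*(T)\ge1/2\}$.

All dimensions below refer to restrictions to $\mathcal S\times\mathcal Z$. Write $D(\varepsilon)\triangleq D(\mathcal H,\varepsilon)$, and let $d$ be the exponent of $\mathcal H$. By (1), (4), and the Arzelà–Ascoli theorem, $D(\varepsilon)$ is finite.

### C. Identifier and Predictor Design

Select $\Delta>0$ such that

$$6H\Delta e^{3\lambda\Delta}=r/2,\tag{5}$$

and divide time into blocks $I_k\triangleq[k\Delta,(k+1)\Delta)$. A block is *clean* if feedback is available throughout it, and *dark* if feedback is available nowhere in it.

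Write $\xi\triangleq(x,z)$. On a clean block, (3) reveals $h(\xi)+w$ almost everywhere. Let $V_k$ consist of the members of $\mathcal H$ that match this signal to within $\delta$, almost everywhere, on every clean block $I_j$ with $j\le k-2$. Then $h\in V_{k+1}\subseteq V_k$.

The identifier runs a version of Littlestone's algorithm [10] at every scale and combines the scales hierarchically, an idea from [13]. The following form makes the estimate regular enough to serve as a vector field. For $\varepsilon_i\triangleq2^{1-i}\bar h$, define componentwise

$$m_{k,i}(\xi)\triangleq\sup\Big\{\inf_{h'\in V'}h'(\xi):\ \emptyset\ne V'\subseteq V_k,\ D(V',\varepsilon_i)=D(V_k,\varepsilon_i)\Big\}.$$

Let $J_{k,0}\triangleq[-\bar h,\bar h]$ and $J_{k,i}\triangleq[m_{k,i}-\varepsilon_i,\,m_{k,i}]$ for $i\ge1$. With $\Pi_{k,i}$ the projection onto $J_{k,i}(\xi)$, the estimate is

$$\hat h_k(\xi)\triangleq\lim_{N\to\infty}\Pi_{k,0}\circ\Pi_{k,1}\circ\cdots\circ\Pi_{k,N}(0).\tag{6}$$

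The limit is uniform because projections are nonexpansive and $J_{k,N}$ has length $\varepsilon_N$. Suprema, infima, and medians preserve a common modulus of continuity, so $\hat h_k$ satisfies (4).

In each block $I_j$ that is not dark, let $s_j$ be the first time with feedback in a fixed enumeration of the rationals, with $s_0=0$. For $k\ge1$, let $a_k$ be the index of the last block before $I_k$ that is not dark. To generate the input on $I_k$, the predictor

$$\dot X=f_0(X,z)+g(X,z)u+E\hat h_j(X,z),\qquad t\in I_j,\tag{7}$$

is restarted from the measurement at $s_{a_{k-1}}$, or at $0$ if $k\le1$. It is integrated with the recorded input up to $k\Delta$. On $I_k$, the input $u=\kappa(t,X,z)$ is applied to both (3) and (7).

Let $\mathcal G_k$ be the history of the availability process up to $k\Delta$. The design deliberately ignores the most recent block. Consequently, for a fixed scenario, the identification error

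$$e_k\triangleq\sup_{t\in I_k}\big\|h(\xi(t))-\hat h_k(\xi(t))\big\|_\infty$$

is determined by the types of the blocks $I_j$ and the times $s_j$ with $j\le k-2$. These data take countably many values, so $e_k$ is $\mathcal G_{k-1}$-measurable. Each error is thus fixed early enough to have a positive probability of being observed, even deep inside an outage.

## IV. Identification Error Analysis

For $q>0$, define

$$\bar e_k\triangleq(e_k-2\delta)_+,\qquad M_q\triangleq\sum_{i\ge1}\varepsilon_{i-1}^qD(\varepsilon_i).$$

The sum $M_q$ is finite when $q>d$. The following bound requires no excitation.

**Lemma 2.** *If $x\in\mathcal S$ on $[0,K\Delta)$, then*

$$\sum_{k<K,\ I_k\text{ clean}}\bar e_k^{\,q}\le2M_q.\tag{8}$$

*Proof.* Say that level $i$ *misses* on $I_k$ if, at some point $\xi$ visited in $I_k$, a component $y$ of $h(\xi)$ is farther than $2\delta$ from $J_{k,i}(\xi)$. Level $0$ never misses.

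Suppose that $I_k$ is clean and level $i$ misses at $\xi$. By right-continuity, every member of $V_{k+2}$ is within $2\delta$ of $y$ at $\xi$. Assume that $D(V_{k+2},\varepsilon_i)=D(V_k,\varepsilon_i)$. Then $V_{k+2}$ is admissible in the definition of $m_{k,i}$, so $m_{k,i}(\xi)\ge y-2\delta$. The miss then forces $m_{k,i}(\xi)>y+2\delta+\varepsilon_i$. Hence, some $V'\subseteq V_k$ of full dimension has all of its values at $\xi$ above $y+2\delta+\varepsilon_i$. Joining maximal trees for $V'$ and $V_{k+2}$ under the root $(\xi,y+2\delta)$ gives a tree for $V_k$ deeper than $D(V_k,\varepsilon_i)$, which is impossible.

Therefore, $D(V_{k+2},\varepsilon_i)<D(V_k,\varepsilon_i)$. Counting even and odd $k$ separately, level $i$ misses on at most $2D(\varepsilon_i)$ clean blocks.

The projection $\Pi$ onto an interval $J$ satisfies $|\Pi(a)-y|\le\max\{|a-y|,\operatorname{dist}(y,J)\}$. If levels $0,\dots,i-1$ do not miss, then the output of $\Pi_{k,i-1}$ is within $\varepsilon_{i-1}+2\delta$ of $y$, and the remaining projections in (6) preserve this bound. Thus, $\bar e_k\le\varepsilon_{i-1}$. If no level misses, then $\bar e_k=0$. Assigning every other clean block to its first missing level gives (8). ∎

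## V. Safety Under Intermittent State Feedback

### A. Safety Without a Maximum Dwell Time

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<q<p$. There is a constant $C$, depending only on $\lambda,\mu,\nu,q,r$, and $H$, such that the controller of Section III-C satisfies*

$$\mathbb P\big(x(t)\in\mathcal S\text{ for all }t\le T\big)\ \ge\ \exp\big(-C(M_q+T\delta^p)\big)\tag{9}$$

*for every scenario and every finite $T$. In particular, if $\mu>\lambda d$ and $\delta=0$, then $P^*(\infty)>0$. In that case, $P^*(\infty)\to1$ along subclasses of $\mathcal H$ whose bound $\bar h$ tends to zero.*

*Proof.* **Prediction error.** On $I_j$, Assumption 1 and the Lipschitz bound for $\hat h_j$ give

$$\tfrac{d}{dt}\|x-X\|\le\lambda\|x-X\|+e_j+\delta$$

almost everywhere. Hence, the predictor used on $I_{k+2}$ satisfies

$$\|x-X\|\le\Delta\sum_{j=a_{k+1}}^{k+2}e^{\lambda\Delta(k+3-j)}(e_j+\delta).$$

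Since $e_j+\delta\le2H$, the terms with $j\ge k$ contribute at most $r/2$ by (5). The same estimate covers $I_0$ and $I_1$. If $I_k$ is not dark, there are no other terms. If it is dark, the other terms sum to

$$Z_k\triangleq\Delta e^{3\lambda\Delta}\sum_{j=a_k}^{k-1}e^{\lambda\Delta(k-j)}(e_j+\delta).$$

For $k\ge1$, say that $I_k$ is *alarmed* if $Z_k>r/2$. This event belongs to $\mathcal G_k$.

Let $K\triangleq\lfloor T/\Delta\rfloor$. Let $N$ be the number of alarmed blocks among $I_1,\dots,I_K$, and let $\mathcal A$ be the event that none of these alarmed blocks is dark. By Lemma 1, on $\mathcal A$ the state remains in $\mathcal S$ through time $T$.

**Change of measure.** The Markov property gives

$$\mathbb P(I_k\text{ dark}\mid\mathcal G_k)\le e^{-\mu\Delta},\qquad \mathbb P(I_k\text{ clean}\mid\mathcal G_{k-1})\ge c_0,\tag{10}$$

where $c_0\triangleq e^{-\nu\Delta}\frac{\mu}{\mu+\nu}(1-e^{-(\mu+\nu)\Delta})$ and $\mathcal G_{-1}$ is trivial. Define a law $\mathbb Q$ by $d\mathbb Q/d\mathbb P=\prod_{k=1}^K\zeta_k$, where $\zeta_k=1$ if $I_k$ is not alarmed, and otherwise

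$$\zeta_k=\frac{\mathbf 1\{I_k\text{ not dark}\}}{\mathbb P(I_k\text{ not dark}\mid\mathcal G_k)}.$$

Each $\zeta_k$ has conditional mean one, and $\mathbb Q(\mathcal A)=1$. Conditioning a block on not being dark can only increase the probability that it is clean, or that feedback is available at its right endpoint. Therefore, (10) also holds under $\mathbb Q$. By Jensen's inequality,

$$\mathbb P(\mathcal A)\ge\mathbb E_{\mathbb Q}\big[(1-e^{-\mu\Delta})^N\big]\ge(1-e^{-\mu\Delta})^{\mathbb E_{\mathbb Q}N}.\tag{11}$$

Lemma 2 applies $\mathbb Q$-almost surely. Because $e_j$ is $\mathcal G_{j-1}$-measurable, (8) and (10) yield

$$\mathbb E_{\mathbb Q}\sum_{j<K}\bar e_j^{\,q}\le2M_q/c_0.\tag{12}$$

**Number of alarms.** Let $\lambda'\triangleq\mu/q>\lambda$, and define $\rho>0$ by

$$\Delta e^{3\lambda\Delta}\rho\left(\frac1{e^{(\lambda'-\lambda)\Delta}-1}+\frac3{1-e^{-\lambda\Delta}}\right)=\frac r2 .$$

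Since $e_j+\delta\le\bar e_j+3\delta$, summing two geometric series shows that an alarm at $k$ requires one of the following:

1. $\bar e_j>\rho e^{-\lambda'\Delta(k-j)}$ for some $j$ with $a_k\le j<k$;
2. $\delta>\rho e^{-\lambda\Delta(k-a_k)}$.

The inequality $a_k\le j$ requires $I_{j+1},\dots,I_{k-1}$ to be dark. Given $\mathcal G_{j+1}$, this has $\mathbb Q$-probability at most $e^{-\mu\Delta(k-j-1)}$. For every $b\ge0$,

$$\sum_{i\ge1:\ e^{-\mu\Delta i}<b}e^{-\mu\Delta(i-1)}\le C_1b,\qquad C_1\triangleq\frac{e^{\mu\Delta}}{1-e^{-\mu\Delta}} .$$

For the first case, fix $j$ and sum over $i=k-j$ with $b=(\bar e_j/\rho)^q$. For the second case, fix $k$ and sum over $i=k-a_k$ with $b=(\delta/\rho)^p$. Together with (12), this gives

$$\mathbb E_{\mathbb Q}N\le\frac{2C_1M_q}{c_0\rho^q}+\frac{C_1T\delta^p}{\Delta\rho^p}.$$

Substitution into (11) proves (9).

If $\mu>\lambda d$ and $\delta=0$, select $d<d'<q<p$ and let $T\to\infty$. The sum $M_q$ is finite. Since $D$ does not increase on subclasses, $M_q=O(\bar h^{\,q-d'})$ along subclasses with $\bar h\to0$. ∎

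**Remark 1.** The controller does not use $\mu$, $\nu$, $q$, or $T$. The proof uses only three properties of the identifier: its estimates satisfy (4), $\hat h_k$ depends only on clean blocks up to $I_{k-2}$, and (8) holds.

### B. Critical Recovery Rate

The converse is established for the following plants.

**Assumption 3.** The system (3) has the form

$$\dot x=Ax+Gu+Ev,\qquad v\triangleq h(z)+w,$$

with $l=1$ and $L=0$. The matrix $A$ satisfies $A+A^\top\preceq2\lambda I$. It has an eigenvalue $\alpha$ with $\operatorname{Re}\alpha=\lambda$ and a corresponding unit left eigenvector $c$ with $c^*E\ne0$.

The matrix inequality can be arranged by a change of coordinates whenever the rightmost eigenvalues have real part $\lambda$ and are semisimple.

**Lemma 3.** *Let Assumption 3 hold. Fix the outages and the randomness of the controller, and suppose that feedback is unavailable on $[t_0,t_1]$. Consider two scenarios with the same initial state, the same $z$ on $[0,t_1]$, and signals $v,v'$ that agree before $t_0$. If both states belong to $\mathcal S$ at $t_1$, then*

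$$\Big|c^*E\int_{t_0}^{t_1}e^{\alpha(t_1-s)}\big(v(s)-v'(s)\big)\,ds\Big|\le\operatorname{diam}\mathcal S .$$

*Proof.* The controller receives the same information through $t_1$ and applies the same input. By variation of constants, the left-hand side is $|c^*(x(t_1)-x'(t_1))|$. ∎

An $\varepsilon$-tree does not by itself give a lower bound, because one exactly measured value may identify the entire function [13], [14]. The next proof uses convexity to limit what each measurement reveals.

**Theorem 2.** *Let Assumptions 1–3 hold with $\delta=0$, and let $\mathcal H$ be convex. Then*

$$P^*(\infty)>0\ \text{ if }\ \mu>\lambda d,\qquad P^*(\infty)=0\ \text{ if }\ \mu<\lambda d .$$

*The second statement holds even without input constraints.*

*Proof.* The first statement follows from Theorem 1. For the second, select $p<d'<d$. There are arbitrarily small $\varepsilon$ for which $\mathcal H$ has an $\varepsilon$-tree of depth $N\triangleq\lfloor\varepsilon^{-d'}\rfloor$. Denote its leaf functions by $h_\sigma$, $\sigma\in\{0,1\}^N$, and set

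$$\vartheta\triangleq\frac{\varepsilon}{8N\bar h},\qquad M\triangleq\frac4\vartheta+1,\qquad k\triangleq\Big\lfloor\frac N{30\ln(2M)}\Big\rfloor .$$

**A random function.** Draw $\sigma$ uniformly. Descend the tree along $\sigma$ while maintaining a *record* and a function $h$, initially $h_\sigma$. A node is a *query* if, given the current record, each value of the next bit has probability at least $1/4$. At any other node, only the next bit is appended to the record.

At a query with point $\bar z$, let $\mathcal K$ be the convex set of members of $\mathcal H$ that take all previously recorded values. The construction keeps $h\in\mathcal K$. The values of $\mathcal K$ at $\bar z$ form an interval $J$. If $|J|=0$, leave $h$ unchanged. Otherwise, use only the record to select

- a grid covering $J$, with spacing $\vartheta|J|/4$ and at most $M$ points;
- two members of $\mathcal K$ whose values at $\bar z$ differ by at least $|J|/2$.

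One of these two values is at least $|J|/4$ from $h(\bar z)$. Mixing $h$ with that member, with a weight of at most $\vartheta$, moves $h(\bar z)$ onto the grid. In both cases, append $h(\bar z)$ and then the next bit to the record.

Each mixing preserves the earlier recorded values and changes $h$ by at most $2\bar h\vartheta$. The final $h$ therefore belongs to $\mathcal H$, takes all recorded values, and is within $\varepsilon/4$ of $h_\sigma$.

**Number of queries.** At a query, the record has at most $2M$ continuations, so the square roots of their conditional probabilities sum to at most $\sqrt{2M}$. At any other node, they sum to at most $(1+\sqrt3)/2$. If $n_R$ is the number of queries in a complete record $R$, induction on the depth gives

$$\sum_R\sqrt{\mathbb P(R)}\,(2M)^{-n_R/2}\le\Big(\frac{1+\sqrt3}2\Big)^N .$$

A complete record determines and is determined by $\sigma$, so $\mathbb P(R)=2^{-N}$. Since $(1+\sqrt3)/(2\sqrt2)<e^{-1/30}$,

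$$\mathbb P(n_R\le k)\le(2M)^{k/2}e^{-N/30}\le e^{-N/60}.\tag{13}$$

**The scenario.** Define $\tau$ by

$$\frac{|c^*E|\,\varepsilon}{2|\alpha|}\big(e^{\lambda\tau}-1\big)=1+\operatorname{diam}\mathcal S,\tag{14}$$

so that $e^{-\mu\tau}\asymp\varepsilon^p$. Fix $x(0)$, number the queries from $0$, and let $t_j\triangleq j(\tau+1)$. On $[t_j,t_{j+1})$, let $z$ equal the point of query $j$. After the last query, let $z$ be constant.

Stage $j$ is *exposed* if feedback is unavailable on $[t_j,t_j+\tau]$. For $j\ge1$, given the availability up to $t_j-1$, this has probability at least $c_1e^{-\mu\tau}$, where $c_1\triangleq\frac\nu{\mu+\nu}(1-e^{-(\mu+\nu)})$.

Fix any controller, its randomness, and the outages. The record just before query $j$ determines $x$ through $t_j$ and $z$ through $t_j+\tau$. Two continuations with different next bits have values of $h$ at the query point that differ by at least $\varepsilon/2$. If the stage is exposed, Lemma 3 and (14) show that they cannot both be safe. Thus, at most one value of the bit permits survival, and the conditional probability of surviving the stage is at most $3/4$.

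Multiplying over stages $1,\dots,k-1$, averaging over the outages, and using (13) gives

$$\mathbb P(\text{safe for all time})\le e^{-N/60}+\big(1-\tfrac14c_1e^{-\mu\tau}\big)^{k-1}.$$

Some fixed $\sigma$ does no better than this average. Finally, $k\varepsilon^p\asymp\varepsilon^{p-d'}/\ln(1/\varepsilon)\to\infty$, so the bound tends to zero with $\varepsilon$. ∎

### C. Safe Lifetime Under Disturbances

With $\delta>0$, even a perfect model has a finite lifetime. The threshold then determines whether the lifetime is set by $\delta$ or by the accuracy $\bar h$ of the initial model.

**Theorem 3.** *Let Assumptions 2 and 3 hold with a fixed $H$. Let $\mathcal Z$ be the torus $\mathbb R^{n_z}/\mathbb Z^{n_z}$ and, for $s>0$, let*

$$\mathcal H=\{h:\ \|h\|_{C^s}\le1,\ \sup|h|\le\bar h\}.$$

*For all sufficiently small $\bar h$ and all $0<\delta\le\bar h$,*

$$T^*\asymp\begin{cases}\delta^{-\mu/\lambda}, & \mu>\lambda n_z/s,\\[2pt] \bar h^{-\mu/\lambda}, & \mu<\lambda n_z/s,\end{cases}$$

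*with constants independent of $\delta$ and $\bar h$. The first order cannot be improved even if $h$ is known. The second is attained without learning. The conclusions remain true if $z$ is restricted to the motions $\dot z=\omega$ with known constant $\omega$.*

*Proof.* **Lower bounds.** The estimate $\log\mathcal N(\mathcal H,\varepsilon)=O(\varepsilon^{-n_z/s})$ of [17] and (1) give $M_q=O(\bar h^{\,q-n_z/s})$ for $q>n_z/s$. If $p>n_z/s$, then (9) bounds $T^*$ below by a multiple of $\delta^{-p}$.

For any $p$, apply Theorem 1 to the class $\{0\}$ and treat $h+w$ as a disturbance of size $2\bar h$. Then $\hat h_k=0$ and $M_q=0$, so the lifetime is at least a multiple of $\bar h^{-p}$.

**A common upper bound.** Let $\Delta_0\triangleq1/|\alpha|$. Suppose that $z$ is fixed and $v=\sum_{k\ge1}\sigma_kv_k$ with independent fair signs $\sigma_k$. Suppose also that $v_k\ge0$ vanishes outside $[(k-\frac12)\Delta_0,(k+\frac12)\Delta_0)$ and has integral at least a small number $\eta$.

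Since $\operatorname{Re}e^{\alpha t}\ge\cos1$ on $[0,\Delta_0]$, there is $\tau$ with $e^{-\mu\tau}\asymp\eta^p$ and the following property. If an outage contains the $k$th interval and the next $\tau$ units of time, then reversing $\sigma_k$ violates the inequality of Lemma 3. Every outage longer than $\tau+2\Delta_0$ contains such an interval. Designate one sign in each of these long outages and condition on all other signs. Revealing the designated signs in order shows that each long outage is survived with conditional probability at most $1/2$.

Let $\pi\triangleq e^{-\mu(\tau+2\Delta_0)}$ and $N_0\triangleq\lceil6/\pi\rceil$. The first $N_0$ outages are survived with probability at most $(1-\pi/2)^{N_0}<1/8$. By Markov's inequality, they end by

$$T_\eta\triangleq4N_0(1/\mu+1/\nu)\asymp\eta^{-p}$$

with probability at least $3/4$. Hence, $P^*(T_\eta)<1/2$ whenever such signals $v$ can be realized on $[0,T_\eta]$.

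Taking $h=0$ and $w=\sigma_k\delta$ on the $k$th interval proves $T^*=O(\delta^{-p})$, even for a known model.

**Realization by the unknown function.** Let $R\triangleq\lceil\bar h^{-1/s}\rceil$ and

$$z(t)\triangleq\frac t{\Delta_0}\big(R^{-1},R^{-2},\dots,R^{-n_z}\big),\qquad z_k\triangleq z(k\Delta_0),\quad 1\le k<R^{n_z}.$$

Let $a$ be the distance from $t/\Delta_0-k$ to $R^{n_z}\mathbb Z$. If $a\ge1/2$, select $j\le n_z$ with $R^{j-1}/2\le a\le R^j/2$. The $j$th coordinates of $z(t)$ and $z_k$ are then at least $1/(2R)$ apart. Thus, the open cubes of radius $1/(4R)$ about the points $z_k$ are disjoint, and during its first period the orbit meets the $k$th cube only in the $k$th interval.

Let $\varphi$ be smooth with values in $[0,1]$, supported in the open cube of radius $1/4$, and equal to one on the cube of radius $1/8$. For a sufficiently small constant $c_2$, all of the functions

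$$h(z)=c_2R^{-s}\sum_k\sigma_k\varphi\big(R(z-z_k)\big)$$

belong to $\mathcal H$. With $w=0$, they realize the required signals with $\eta=c_2R^{-s}\Delta_0/4\asymp\bar h$ up to time $(R^{n_z}-1)\Delta_0\asymp\bar h^{-n_z/s}$. If $p<n_z/s$, this time exceeds $T_\eta$ for small $\bar h$. Therefore, $T^*=O(\bar h^{-p})$. ∎

**Remark 2.** With $(z,\omega)$ appended to the state, the plant in the last step is autonomous and control affine, and the entire future of $z$ is known. The obstruction comes only from the complexity of the drift.

### D. Heavy-Tailed Outages

By (1) and (2), fixed-size DNNs have $d=0$, so every exponential recovery rate is sufficient for them. Their limit appears for heavier tails. In this subsection, feedback periods remain exponential with rate $\nu$, while outage lengths are copies of an arbitrary positive random variable $\ell$ with finite mean. All periods are independent.

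**Theorem 4.** *Let Assumptions 1 and 2 hold with $\delta=0$, and let the members of $\mathcal H$ depend only on $z$.*

*(a) If $\mathcal H$ is a family of DNNs satisfying (2), then*

$$1-P^*(\infty)\le2\nu W\Big(3+\log_2\Big(1+\frac{8\Lambda\bar\theta}{\lambda r}\Big)\Big)\big(\mathbb E\ell+4\lambda\,\mathbb E\ell^2\big).$$

*(b) Let Assumption 3 also hold with $\mathcal Z=[0,1]$. Suppose that $\mathcal H$ contains the two-neuron ReLU networks $(z-a)_+-(z-a-\varepsilon)_+$ for $a\in[0,1]$ and $0<\varepsilon\le\bar h$. If $\mathbb E\ell^\beta=\infty$ for some $\beta\in(1,2)$, then $P^*(\infty)=0$ for every $\nu>0$.*

*Proof.* (a) The bound is trivial unless $\nu\mathbb E\ell\le1/2$, so assume this inequality. Set $\tau_{-1}\triangleq0$ and, for $i\ge0$,

$$\tau_i\triangleq2^i/\lambda,\qquad\eta_i\triangleq\tfrac14\lambda r\,e^{-2\lambda\tau_i}.$$

Level $i$ applies the halving algorithm [10] to a minimal $\eta_i$-cover of $\mathcal H$. Let $m_i$ be the componentwise median of its surviving members. The level *misses* at $t$ if $\|m_i(z(t))-h(z(t))\|_\infty\ge2\eta_i$. When it misses while feedback is available, all members farther than $\eta_i$ from $h$ at $z(t)$ are deleted. Each update deletes at least half of the members, and a member within $\eta_i$ of $h$ always survives. Hence, there are at most $\log_2\mathcal N(\mathcal H,\eta_i)$ updates.

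Form $\hat h$ as in (6) from the intervals $[m_i-2\eta_i,m_i+2\eta_i]$. Apply $u=\kappa(t,X,z)$, where $X=x$ while feedback is available and $X$ follows (7) with the current $\hat h$ during an outage.

Call a miss of level $i$ at time $t$ *harmful* if feedback is unavailable on $[t,t+\tau_{i-1}]$. Suppose that no miss is harmful. If the remaining length of an outage is $b\in(\tau_{i-1},\tau_i]$, then levels $0,\dots,i$ do not miss. The model error is then at most $4\eta_i\le\lambda re^{-2\lambda b}$. Throughout every outage,

$$\|x-X\|\le\int_0^\infty e^{\lambda b}\,\lambda re^{-2\lambda b}\,db=r,$$

and Lemma 1 gives safety.

To bound the probability of a harmful miss, divide the evolution of level $i$ into trials. A trial starts with feedback available, the first at time $0$, and concerns the first time $t$ at which the current median misses. If there is no such time, the trials end. Because $z$ and $h$ are fixed, $t$ is determined at the start of the trial. If feedback is available at $t$, an update occurs and the next trial starts at $t$. Otherwise, the next trial starts when that outage ends.

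The availability process restarts at each trial by the memoryless property. Outages begin with intensity at most $\nu$, so the conditional probability that one covers $[t,t+\tau]$ is at most

$$\nu\int_0^\infty\mathbb P(\ell>\tau+b)\,db=\nu\,\mathbb E(\ell-\tau)_+ .$$

Taking $\tau=0$ shows that each trial produces an update with probability at least $1/2$. The expected number of trials is therefore at most $2\log_2\mathcal N(\mathcal H,\eta_i)$.

If an outage contains a harmful miss, then the first miss of that level in the outage is harmful and is the time of a trial. Thus,

$$1-P^*(\infty)\le2\nu\sum_{i\ge0}\log_2\mathcal N(\mathcal H,\eta_i)\,\mathbb E(\ell-\tau_{i-1})_+ .$$

By (2), $\log_2\mathcal N(\mathcal H,\eta_i)\le2^iW\big(3+\log_2(1+8\Lambda\bar\theta/(\lambda r))\big)$. Moreover, $\sum_{i\ge0}2^i(\ell-\tau_{i-1})_+\le\ell+4\lambda\ell^2$. This proves (a).

(b) Two neurons suffice for an arbitrarily long binary search (cf. [15]). Let $\varepsilon=2^{-N}\le\bar h$, and draw $a$ uniformly from $\{0,\varepsilon,\dots,1-\varepsilon\}$. At a multiple $z$ of $\varepsilon$, the network equals $\varepsilon$ if $a<z$ and equals $0$ otherwise. Bisection therefore gives $N$ queries, each of which is equally likely to return $0$ or $\varepsilon$ given the earlier values.

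Take $\tau$ from (14). Hold $z$ at query $j$ on $[t_j,t_{j+1})$, where $t_0=0$ and $t_{j+1}>t_j+\tau$. As in Theorem 2, an exposed stage is survived with conditional probability at most $1/2$.

By the key renewal theorem [18], given the history up to any fixed time, the probability that feedback is unavailable on $[t,t+\tau]$ converges as $t\to\infty$ to

$$\pi_N\triangleq\frac{\mathbb E(\ell-\tau)_+}{\mathbb E\ell+1/\nu}>0 .$$

By dominated convergence, the deterministic times $t_j$ can be selected successively so that the survival probability is at most $(1-\pi_N/4)^{N-1}$.

Here $\tau=(N\ln2)/\lambda+O(1)$. If $N\pi_N$ were bounded, then $\mathbb E(\ell-t)_+=O(1/t)$, and hence $\mathbb P(\ell>2t)=O(t^{-2})$. This contradicts $\mathbb E\ell^\beta=\infty$. Therefore, the survival bound tends to zero along a subsequence. ∎

## VI. Case Studies

A simple plant satisfying Assumptions 2 and 3 is $\dot x=\lambda x+u+h(z)+w$ with $B(x)=x^2-1$ and $\kappa=-(\lambda+H+1)\operatorname{sat}(X)$. This section evaluates the results for three model classes.

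### A. Networks of Fixed Size

Suppose, as in [5], that the drift is a DNN of the state with bounded weights, plus a reconstruction error of size $\delta$. Under Assumptions 1 and 2, the bounds (1), (2), and (9) give

$$P^*(T)\ge\exp\big(-C'(W+T\delta^{\mu/\lambda})\big)$$

for every $\mu>0$, where $C'$ also depends on $\Lambda\bar\theta$. Neither convexity in the weights nor persistent excitation is needed. Only the reconstruction error produces a risk that accumulates with time.

### B. Deep Networks of Unbounded Width

Let $\mathcal H$ consist of the ReLU networks on $\mathcal Z=[0,1]^{n_z}$ with a fixed depth and arbitrary widths, in which the weights and bias of every neuron, including the linear output, have $\ell_1$-norm at most $\bar\theta$. This class is bounded and uniformly Lipschitz. It is convex because networks can be placed in parallel. Its exponent satisfies

$$\frac{2n_z}{n_z+3}\le d\le2 .$$

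For the upper bound, the Rademacher average on any $N$ points is $O(N^{-1/2})$ by the contraction and convex hull rules of [19]. The ordinary fat-shattering dimension is therefore $O(\varepsilon^{-2})$. By [20], the logarithm of the covering number on $N$ points, in the maximum norm, is then $O(\varepsilon^{-2}\ln^2(N/\varepsilon))$. A grid with $N=O(\varepsilon^{-n_z})$ and (1) give $d\le2$.

For the lower bound, let $s>(n_z+3)/2$. A small $C^s$ ball lies in the uniform closure of the networks with one hidden layer [21], and these embed in deeper networks after scaling. Closure does not change $d$, and disjoint bumps as in Theorem 3 give $d\ge n_z/s$.

For the plants of Theorem 2, the critical rate of this class is thus at most $2\lambda$ and approaches $2\lambda$ as $n_z$ grows. In contrast, the critical rate of a Lipschitz ball is $n_z\lambda$. The condition $\mu>2\lambda$ is equivalent to $\mathbb Ee^{2\lambda\ell}<\infty$, the continuous-time counterpart of the mean-square threshold for a known scalar plant [6].

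### C. A Gradient Adaptation Law

For $\mu>2\lambda$, a gradient law suffices for models that are linear in their weights. Let $h=\theta^\top\phi(z)$ with $\phi$ continuous, $\|\phi\|\le1$, $\|\theta\|\le\bar\theta$, and $\delta=0$. Let $\hat h_k$ be $\hat\theta_k^\top\phi$ saturated at $\pm\bar h$, with $\hat\theta_0=\hat\theta_1=0$.

If $I_k$ is clean, select a visited point $z_k$ at which the unsaturated error is at least $e_k/2$, and set

$$\hat\theta_{k+2}=\hat\theta_k+\phi(z_k)\big(h(z_k)-\hat\theta_k^\top\phi(z_k)\big).$$

Otherwise, set $\hat\theta_{k+2}=\hat\theta_k$. Expanding the square, as in [22], shows that each update decreases $\|\theta-\hat\theta\|^2$ by at least $e_k^2/4$. Hence, the sum of $e_k^2$ over clean blocks is at most $8\bar\theta^2$. By Remark 1, the system is safe for all time with probability at least $\exp(-4C\bar\theta^2)$, regardless of the number of features.

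## VII. Conclusion

For systems with a robustly feasible CBF and exact measurements between outages, online learning replaces the maximum dwell-time condition by a probabilistic guarantee when $\mu>\lambda d$. This threshold is exact for unstable linear plants forced by an unknown function of a known signal from a convex class. For Hölder classes, it separates the lifetime of a perfect model from that of a frozen model. For fixed-size networks of a known signal, the second moment of the outage length is critical.

The general identifiers are not computationally efficient, and the case $\mu=\lambda d$ is not settled here. Future work may address measurement noise and the exact threshold when the controller can steer the arguments of the unknown function.
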